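\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ub}{\bar{u}}

\title{A short proof of stabilisation by finitely many point actuators for the generalised Kuramoto--Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback and optimal control of the periodic Kuramoto--Sivashinsky equation with an electric field and dispersion are revisited. We give a short proof that every steady state or travelling wave is globally exponentially stabilised by finitely many point actuators, driven linearly by the same number of Fourier coefficients. This number depends explicitly on the slope of the target. The gain is given by a formula, and the decay follows by completing one square. The result corrects a statement of Gomes, Papageorgiou and Pavliotis, which uses one actuator per unstable mode of the flat state and any gain that stabilises those modes. We show that their statement is false in this generality, and we recover their number of actuators whenever the inequalities required by their proof hold. We also give a short proof that optimal controls exist in any nonempty, closed, bounded and convex admissible set.
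\end{abstract}

\section{Introduction}

The generalised Kuramoto--Sivashinsky (KS) equation on $\TT=\RR/2\pi\mathbb{Z}$,
\begin{equation}\label{gKS}
u_t+Lu+uu_x=0,\qquad Lu=\nu u_{xxxx}+\mu\mathcal{H}[u_{xxx}]+\delta u_{xxx}+u_{xx},
\end{equation}
models waves on a falling liquid film in an electric field, see \cite{TP,GPP}. Here $\nu>0$, $\mu\ge0$, $\delta\in\RR$, and $\mathcal{H}$ is the Hilbert transform, so that
\[
Le^{ikx}=\big(\sigma(|k|)-i\delta k^3\big)e^{ikx},\qquad \sigma(s)=\nu s^4-\mu s^3-s^2 .
\]
The function $\sigma$ is negative on $(0,k_c)$, where $k_c=(\mu+\sqrt{\mu^2+4\nu})/(2\nu)$, and is positive and increasing on $(k_c,\infty)$. If $l<k_c<l+1$, the flat state therefore has $2l+1$ unstable modes, counting the neutral mean. The control problem is to drive every solution to a chosen steady state or travelling wave $\ub$ by forcing at finitely many points.

Armaou and Christofides \cite{AC,CA} studied the case $\ub=0$. Gomes, Papageorgiou and Pavliotis \cite{GPP} considered general $\ub$. Their main result \cite[Proposition 1]{GPP} uses $2l+1$ point actuators, driven by the $2l+1$ unstable Fourier coefficients of $u-\ub$ through a matrix $K$ obtained by pole placement. The proof requires the linear closed-loop operator $\mathcal{A}$ at the flat state to satisfy
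\begin{equation}\label{need}
\langle\mathcal{A}v,v\rangle\le-a\|v\|^2\qquad\text{with}\qquad a>\beta:=-\tfrac12\inf\ub_x ,
\end{equation}
see \cite[(2.17) and Remark 1]{GPP}. Since $\mathcal{A}$ is not normal, this does not follow from the position of its eigenvalues. In fact the proposition is false as printed: no choice of poles guarantees stability (Proposition~\ref{poles} below). A complete proof must construct $K$, taking into account that a point actuator also excites all the unobserved modes, an effect known as spillover.

Several rigorous results are close to this problem. Azouani and Titi \cite{AT} stabilised a reaction--diffusion equation by an energy argument, including with point actuators driven by point values. Lunasin and Titi \cite{LT} applied the method to nontrivial solutions of the KS equation with actuators in $L^2$. These are the simplest proofs known to us. They estimate an interpolation error and absorb it by balancing the gain against the mesh size; Tomlin and Gomes \cite{TG} report that the resulting conditions appear far from optimal. Other approaches use linearisation \cite{AM} or indicator-function actuators \cite{RS}, and linear parabolic equations with Dirac actuators are treated in \cite{KRW}. Selivanov and Fridman \cite{SF} handle spillover for a semilinear heat equation through Riccati equations involving the sum of the reciprocals of the shifted unobserved eigenvalues.

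Our proof replaces the estimation of spillover by an exact identity, \eqref{square}. It writes the closed-loop energy form as a sum of two terms: one for a function that vanishes at the actuators, and one for a function with no observed modes. The first is nonnegative by Wirtinger's inequality and the second by inspection. No pole placement, attractor bound, interpolation error or matrix equation is involved. The outcome is Theorem~\ref{main}: any odd number $m$ of equidistant actuators with $\sigma(m/2)>\beta$, driven by $m$ Fourier coefficients, stabilises $\ub$ globally. The theorem also applies with $m=2l+1$ whenever \eqref{need} holds for some $K$. We do not claim that $2l+1$ actuators always suffice. Indeed, for some $\ub$ no linear feedback of the $2l+1$ unstable modes makes $\|u-\ub\|^2$ a Lyapunov function (Proposition~\ref{modes}).

The energy identity for $u-\ub$ is the one used in \cite{GPP,LT}. The principle that a gain exists when a quadratic form is positive on the kernels of both the observation and the adjoint actuation is the projection lemma of finite-dimensional control theory \cite{GA,IS}, and our kernel \eqref{green} is a position-dependent form of the sum in \cite{SF}. Wirtinger's inequality on subintervals is also a familiar tool in control, see \cite{FB}. What we add is the explicit gain and the direct verification for \eqref{gKS}.

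Section~\ref{sec:stab} contains the proof, followed by robustness and the two counterexamples. Section~\ref{sec:opt} gives a short proof of the optimal control theorem \cite[Theorem 1]{GPP}. Coupled equations are treated in Section~\ref{sec:coupled}, and Section~\ref{sec:concl} concludes.

\section{Stabilisation of steady states and travelling waves by linear feedback}\label{sec:stab}

All functions are real and periodic, and $\ub$ denotes a smooth steady state or travelling wave of \eqref{gKS}. Thus the number $\beta$ in \eqref{need} is finite and nonnegative. We write $\|\cdot\|$ for the $L^2(\TT)$ norm, $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-2}$ with $H^2$, and $v_k=(2\pi)^{-1/2}\int ve^{-ikx}\,dx$. With $\|v\|_{H^2}^2=\|v\|^2+\|v_{xx}\|^2$, we have
\begin{equation}\label{garding}
E(v):=\langle Lv,v\rangle=\sum_k\sigma(|k|)|v_k|^2\ \ge\ \frac\nu2\|v\|_{H^2}^2-C\|v\|^2 .
\end{equation}
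Solutions are taken in $C([0,T];L^2)\cap L^2(0,T;H^2)$. The following facts are standard, and we prove them for completeness.

\begin{lem}\label{wp}
Let $T>0$, $u_0\in L^2$, $f\in L^2(0,T;H^{-2})$, and let $M:L^2\to H^{-2}$ be bounded and linear. Then $u_t+Lu+uu_x=Mu+f$, $u(0)=u_0$, has a unique solution, which is bounded in $C([0,T];L^2)$ uniformly for bounded $u_0$ and $f$. The difference $v=u-\ub$ satisfies
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|v\|^2+E(v)+\frac12\int\ub_xv^2\,dx=\langle Mu+f,v\rangle .
\end{equation}
\end{lem}

\begin{proof}
Solve $w_t+Lw=\phi$ mode by mode. Pairing each Fourier truncation of the equation with that of $w$ and using \eqref{garding} gives, for $\tau\le T$,
\begin{equation}\label{linear}
\sup_{t\le\tau}\|w\|^2+\int_0^\tau\|w\|_{H^2}^2\,dt\le C_T\Big(\|w(0)\|^2+\int_0^\tau\|\phi\|_{H^{-2}}^2\,dt\Big).
\end{equation}
Since $\|\psi_x\|_\infty\le C\|\psi\|_{H^2}$, we also have
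\begin{equation}\label{lip}
\|(u^2-\tilde u^2)_x\|_{H^{-2}}\le C\|u+\tilde u\|\,\|u-\tilde u\| .
\end{equation}
Hence Picard iteration contracts a ball of $C([0,\tau];L^2)$, with factor $O(\sqrt\tau)$, and gives a unique local solution. As $v\in L^2(0,\tau;H^2)$ and $v_t\in L^2(0,\tau;H^{-2})$, we have $\frac{d}{dt}\|v\|^2=2\langle v_t,v\rangle$. Now \eqref{energy} follows from $uu_x-\ub\ub_x=vv_x+(\ub v)_x$ and integration by parts. Finally, \eqref{energy} with $\ub=0$, \eqref{garding} and Gronwall's inequality give the stated bound, so the solution extends to $[0,T]$.
\end{proof}

Let $x_1,\dots,x_m\in\TT$ be distinct, let $h$ be the largest gap between neighbouring points, and let $b_j$ be the Dirac mass at $x_j$. The controlled equation is
\begin{equation}\label{controlled}
u_t+Lu+uu_x=\sum_{j=1}^m f_j(t)\,b_j,\qquad u(0)=u_0,
\end{equation}
and we put $F=(f_1,\dots,f_m)^T$. Let $P$ be the projection onto the modes $|k|\le N$. For $0<a<\sigma(N+1)$ define
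\begin{equation}\label{green}
g_j(x)=\frac1\pi\sum_{k>N}\frac{\cos k(x-x_j)}{\sigma(k)-a},\qquad G=\big(g_j(x_n)\big)_{n,j=1}^m .
\end{equation}

\begin{thm}\label{main}
Let $\ub$ be a steady state or travelling wave of \eqref{gKS} and let $a>\beta=-\frac12\inf\ub_x$. Suppose that
\begin{enumerate}
\item[(i)] $\sigma(N+1)>a$;
\item[(ii)] $E(w)\ge a\|w\|^2$ for every $w\in H^2$ that vanishes at $x_1,\dots,x_m$.
\end{enumerate}
Then $G$ is invertible. Under the feedback
\begin{equation}\label{gain}
F=-2G^{-1}\big(p(x_1),\dots,p(x_m)\big)^T,\qquad p=P(u-\ub),
\end{equation}
equation \eqref{controlled} has a unique global solution for every $u_0\in L^2$, and
\begin{equation}\label{decay}
\|u(t)-\ub(t)\|\le e^{-(a-\beta)t}\|u_0-\ub(0)\| .
\end{equation}
Condition (ii) holds if $\sigma(\pi/h)\ge a$. In particular, if $m=2N+1$ is large enough that $\sigma(m/2)>\beta$, then all the hypotheses hold for equidistant actuators and $a=\sigma(m/2)$.
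\end{thm}

\begin{proof}
Let $Q(v,w)=\sum_k(\sigma(|k|)-a)v_k\overline{w_k}$ and $Q(v)=Q(v,v)=E(v)-a\|v\|^2$. Call $q\in H^2$ \emph{high} if $Pq=0$. High functions are $Q$-orthogonal to the range of $P$, and $Q$ is positive definite on them by (i). The $g_j$ are high, and Fourier inversion gives
\begin{equation}\label{reproduce}
Q(g_j,q)=q(x_j)\qquad\text{for every high }q .
\end{equation}
So $G$ is the Gram matrix of the $g_j$ for $Q$. If $\sum c_jg_j=0$, then $\sum c_je^{-ikx_j}=0$ for $N<k\le N+m$, and this Vandermonde system forces $c=0$. Hence $G$ is invertible.

Given $v\in H^2$, write $v=p+q$ with $p=Pv$, define $F$ by \eqref{gain}, and put $r=\frac12\sum f_jg_j$. The gain says exactly that \emph{$p+r$ vanishes at the actuators}. Thus $v(x_j)=(q-r)(x_j)$, and \eqref{reproduce} gives $\sum f_jv(x_j)=2Q(r,q-r)$. Therefore
\begin{equation}\label{square}
\begin{aligned}
Q(v)-\sum_jf_jv(x_j)&=Q(p)+Q(q)-2Q(r,q-r)\\
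&=Q(p)+Q(r)+Q(q-r)\ =\ Q(p+r)+Q(q-r).
\end{aligned}
\end{equation}
The last two terms are nonnegative, by (ii) and (i) respectively. That is,
\begin{equation}\label{dissip}
E(v)-\sum_jf_j\langle b_j,v\rangle\ge a\|v\|^2\qquad\text{for all }v\in H^2 .
\end{equation}
The forcing has the form $Mu-M\ub$, so Lemma~\ref{wp} applies. For $v=u-\ub$, \eqref{energy} and \eqref{dissip} give $\frac12\frac{d}{dt}\|v\|^2\le-(a-\beta)\|v\|^2$, which proves \eqref{decay}.

It remains to check (ii) when $\sigma(\pi/h)\ge a$. Normalise $\|w\|=1$ and put $R=\|w_{xx}\|^{1/2}$. H\"older's inequality gives $\sum|k|^n|w_k|^2\le R^n$ for $n=2,3$, so $E(w)\ge\sigma(R)$ and $\|w_x\|\le R$. On each gap $I$ the function $w$ vanishes at both ends, so Wirtinger's inequality gives $\int_Iw_x^2\ge(\pi/h)^2\int_Iw^2$. Summing, we find $R\ge\pi/h>k_c$, and hence $E(w)\ge\sigma(\pi/h)\ge a$.
\end{proof}

\begin{remark}\label{scope}
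The theorem covers every case in which the argument of \cite{GPP} is valid. For a linear feedback $F=KPv$, the operator inequality in \eqref{need} is exactly \eqref{dissip}. If it holds for some $K$, then \eqref{energy} gives \eqref{decay} for that $K$. Moreover, testing it on functions that vanish at the actuators gives (ii), and testing it on $\cos(N+1)x$ gives $\sigma(N+1)\ge a$. So \eqref{gain} works with the same actuators and modes for any constant in $(\beta,a)$. This includes the case $N=l$, $m=2l+1$.
\end{remark}

\begin{remark}
For the inequality \eqref{dissip} with $a>0$, the condition $\sigma(m/2)\ge a$ is sharp to within one actuator. Wherever the $m$ points lie, a nonzero trigonometric polynomial of degree at most $(m+1)/2$ vanishes at all of them. Hence (ii) forces $\sigma((m+1)/2)\ge a$.
\end{remark}

\subsection{Robustness of the feedback}

The gain does not involve $\delta$, and it depends on the target only through the choice of $a$. It also tolerates small errors in the remaining data, including the replacement of the Dirac masses by smooth approximations.

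\begin{prop}
Fix the gain of Theorem~\ref{main} and $a'<a$. Change $\delta$ arbitrarily, and change $\nu$, $\mu$ and the $b_j\in H^{-2}$ by sufficiently small amounts. Then \eqref{decay} holds with $a'$ in place of $a$ for every steady state or travelling wave $\ub$ of the perturbed equation, with $\beta=-\frac12\inf\ub_x$.
\end{prop}

\begin{proof}
Let $D(v)\ge0$ be the left side of \eqref{square}. By \eqref{garding} and $|F|\le C\|v\|$, we also have $D(v)\ge\frac\nu4\|v\|_{H^2}^2-C\|v\|^2$. A convex combination of the two bounds gives $D(v)+(a-a')\|v\|^2\ge c\|v\|_{H^2}^2$ for some $c>0$. The perturbations alter $D(v)$ by at most $c\|v\|_{H^2}^2$ once they are small. So \eqref{dissip} holds with $a'$, and \eqref{energy} applies.
\end{proof}

\subsection{Why the original statement must be changed}

Nothing in this subsection is used elsewhere. Let $1\le l<k_c<l+1$, $N=l$ and $m=2l+1$. The matrices of \cite{GPP} represent the maps $A_up=-Lp+\delta p_{xxx}$, on the range of $P$, and $B_uF=\sum f_jPb_j$. The latter is invertible, again by Vandermonde. Proposition~1 of \cite{GPP} asserts that $F=KP(u-\ub)$ stabilises a linearly unstable $\ub$ as soon as all eigenvalues of $A_u+B_uK$ have negative real part.

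\begin{prop}\label{poles}
Let $\ub$ be a steady state with $\ub(x_1)\ne\delta$, and let $\chi$ be any real monic polynomial of degree $m$. There is a $K$ such that $A_u+B_uK$ has characteristic polynomial $\chi$, while the closed loop linearised at $\ub$ has a positive eigenvalue.
\end{prop}

\begin{proof}
For large $\lambda$, \eqref{garding} and the Lax--Milgram lemma give $\varphi\in H^2$ with
\[
\lambda\varphi+L\varphi+(\ub\varphi)_x=b_1 .
\]
Pairing with $\varphi$ shows that $\|\varphi\|\to0$ as $\lambda\to\infty$. The equation then gives $\lambda\varphi\to b_1$ in the sense of distributions. Put $z=P\varphi$ and $y=P((\ub\varphi)_x+\delta\varphi_{xxx})$, so that $A_uz+Pb_1=\lambda z+y$. For $|k|\le l$,
\[
\lambda z_k\to(b_1)_k\ne0,\qquad \lambda y_k\to ik\big(\ub(x_1)-\delta k^2\big)(b_1)_k .
\]
For large $\lambda$ we thus have $z_0\ne0=y_0$ and $y_1\ne0$, so $z$ and $\lambda z+y$ are independent. Complete them to a basis of the range of $P$. Let $S$ act in this basis as the companion matrix of $\chi$, so that $Sz=\lambda z+y$. Then $K=B_u^{-1}(S-A_u)$ satisfies $Kz=(1,0,\dots,0)^T$, and $e^{\lambda t}\varphi$ solves the linearised closed loop.
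\end{proof}

This applies to $\ub=0$ when $\delta\neq0$, and to a translate of any nonconstant steady state. By the principle of linearised instability \cite[Theorem 5.1.3]{Henry}, a positive eigenvalue implies Lyapunov instability when the linear part is sectorial with compact resolvent and the remainder is quadratic on a fractional power space. This is the case here, with base space $H^{-2}$ and fractional power space $L^2$, by \eqref{lip}. So $\ub$ is also unstable for the nonlinear closed loop.

The next result shows that choosing $K$ more carefully cannot always restore the conclusion drawn in \cite{GPP}, that $\|u-\ub\|$ is nonincreasing.

\begin{prop}\label{modes}
Let $\mu=\delta=0$ and let $l$ be even and large. For some $\nu$ with $l<k_c<l+1$ there is a nonconstant, linearly unstable steady state $\ub$ of mean zero with the following property. For any actuators and any $K$, under the feedback $F=KP(u-\ub)$ the norm $\|u-\ub\|$ initially increases for some data arbitrarily close to $\ub$.
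\end{prop}

\begin{proof}
We use the primary pitchfork bifurcation of the KS equation \cite{KNS}: for $\eta<1$ close to $1$, the equation with $\nu=\eta$ has a nonzero odd steady state $U_\eta$, which depends continuously on $\eta$ in $C^1$ and tends to $0$ as $\eta\to1$. For large $l$ and $\nu$ near $\nu_*=(l+1)^{-2}$, the function $\ub(x)=lU_{\nu l^2}(lx)$ is then a steady state. On $4\pi$-periodic functions, the linearisation at $U_\eta$ has an eigenvalue near $3/16$, the growth rate of $\cos(x/2)$ at $\eta=1$. Since $l$ is even, rescaling shows that $\ub$ is linearly unstable.

Take first $\nu=\nu_*$. Then $\ub_x$ is a nonzero cosine series in positive multiples of $l$. Choose $n>0$ with $c=\int\ub_x\cos nx\,dx\ne0$, and let $\psi=\cos(l+1)x+\varepsilon\cos(l+1+n)x$. Since $\sigma(l+1)=0$ and $l$ does not divide $2l+2$,
\[
J:=E(\psi)+\frac12\int\ub_x\psi^2\,dx=\frac{c\varepsilon}2+O(\varepsilon^2).
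\]
Fix $\varepsilon$ with $J<0$, and then increase $\nu$ slightly, keeping $J<0$. If $v(0)=s\psi$ with $s>0$, the controls vanish at $t=0$, and there $\frac{d}{dt}\langle v,\psi\rangle=-sJ>0$. Hence $\|v(t)\|\ge\langle v(t),\psi\rangle/\|\psi\|>\|v(0)\|$ for small $t>0$.
\end{proof}

\section{Existence of optimal controls}\label{sec:opt}

Fix $T>0$, $\gamma\ge0$ and $u_0\in L^2$. A \emph{distributed} control is a function $F\in\mathcal{U}=L^2(0,T;L^2)$, with forcing $f=F$. A \emph{point} control consists of amplitudes $F\in\mathcal{U}=L^2(0,T;\RR^m)$ and positions in $\TT^m$, not necessarily distinct, with forcing $f=\sum f_jb_j$. In either case Lemma~\ref{wp} gives a solution of $u_t+Lu+uu_x=f$, $u(0)=u_0$. Its cost is
\[
\mathcal{C}=\frac12\int_0^T\|u-\ub\|^2\,dt+\frac12\|u(T)-\ub(T)\|^2+\frac\gamma2\|F\|_{\mathcal{U}}^2 .
\]
The distributed case of the next result is \cite[Theorem 1]{GPP}. General results on the joint optimisation of controls and actuators are given in \cite{EM}. The usual proof extracts a convergent subsequence of states by a compact embedding and then passes to the limit in the equation. We avoid both steps by subtracting the linear response, a device familiar from the stochastic Burgers equation \cite{DDT}.

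\begin{thm}\label{optimal}
Let $F_{ad}\subset\mathcal{U}$ be nonempty, closed, bounded and convex. Then $\mathcal{C}$ attains its minimum over $F\in F_{ad}$ and, for point controls, jointly over all positions.
\end{thm}

\begin{proof}
Choose a minimising sequence with $F^n\rightharpoonup F\in F_{ad}$ and, for point controls, convergent positions. Let $f^n,f$ be the forcings and $u^n,u$ the states. Each Fourier coefficient $(f^n-f)_k$ tends weakly to zero in $L^2(0,T)$, and is bounded there uniformly in $n$ and $k$. The solution of $w^n_t+Lw^n=f^n-f$, $w^n(0)=0$, has coefficients
\[
w^n_k(t)=\int_0^te^{-(\sigma(|k|)-i\delta k^3)(t-s)}(f^n-f)_k(s)\,ds .
\]
These tend to zero by weak convergence, and $|w_k^n(t)|\le C/(1+k^2)$ by the Cauchy--Schwarz inequality. So $\|w^n(t)\|\to0$ boundedly, for every $t\le T$.

The $u^n$ are bounded in $C([0,T];L^2)$ by Lemma~\ref{wp}. Applying \eqref{linear} and \eqref{lip} to $u^n-u-w^n$ gives
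\[
\|u^n(t)-u(t)\|^2\le2\|w^n(t)\|^2+C\int_0^t\|u^n-u\|^2\,ds .
\]
By Gronwall's inequality and dominated convergence, $u^n(t)\to u(t)$ in $L^2$ for every $t\le T$. The first two terms of $\mathcal{C}$ therefore converge, and the third is weakly lower semicontinuous. Hence the limit is a minimiser.
\end{proof}

\begin{remark}
Closedness of $F_{ad}$ is omitted in \cite[Definition 1]{GPP}, although it is assumed there for the coupled problem. It is necessary. If $u_0=\ub=0$, $\gamma>0$ and $F_{ad}=\{s\sin x:0<s\le1\}$, the infimum is zero and is not attained.
\end{remark}

\section{Extension to coupled equations}\label{sec:coupled}

The same proofs apply to the system considered in \cite[Section 5]{GPP},
\begin{equation}\label{system}
u_{n,t}+\nu u_{n,xxxx}+u_{n,xx}+\alpha_nu_{3-n,xx}+u_nu_{n,x}=0,\qquad n=1,2,
\end{equation}
where $\alpha_1,\alpha_2\in\RR$ and each equation has its own controls.

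\begin{prop}
Theorems~\ref{main} and~\ref{optimal} hold for \eqref{system}, with the feedback \eqref{gain} applied to each component and with
\[
\sigma(s)=\nu s^4-\big(1+\tfrac12|\alpha_1+\alpha_2|\big)s^2,\qquad E(w)=\sum_k\sigma(|k|)|w_k|^2,\qquad\beta=-\tfrac12\min_n\inf\ub_{n,x}.
\]
\end{prop}

\begin{proof}
The linear part acts on the $k$th mode by a $2\times2$ matrix $\Lambda_k$ whose symmetric part is at least $\sigma(|k|)I$. Its quadratic form is thus at least $E(v_1)+E(v_2)$, where $v_1,v_2$ are the components of $v$. Lemma~\ref{wp} holds with this form in \eqref{energy}, and adding \eqref{dissip} for the two components gives \eqref{decay}. The check of (ii) is unchanged. The proof of Theorem~\ref{optimal} applies because $\|e^{-t\Lambda_k}\|\le e^{-t\sigma(|k|)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Every steady state and travelling wave of \eqref{gKS} is globally exponentially stabilised by an odd number $m$ of equidistant point actuators, driven by $m$ Fourier coefficients, once $\sigma(m/2)>-\frac12\inf\ub_x$. The proof consists of the energy identity, the square \eqref{square} and Wirtinger's inequality. We have not settled whether some gain using only $2l+1$ actuators and modes stabilises every target. By Proposition~\ref{modes}, such a gain would sometimes have to allow transient growth of the error.

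\begin{thebibliography}{99}
\bibitem{AM} R.~al Jamal and K.~Morris. Linearized stability of partial differential equations with application to stabilization of the Kuramoto--Sivashinsky equation. \emph{SIAM J. Control Optim.} 56 (2018), 120--147.
\bibitem{AC} A.~Armaou and P.~D. Christofides. Feedback control of the Kuramoto--Sivashinsky equation. \emph{Physica D} 137 (2000), 49--61.
\bibitem{AT} A.~Azouani and E.~S. Titi. Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm. \emph{Evol. Equ. Control Theory} 3 (2014), 579--594.
\bibitem{CA} P.~D. Christofides and A.~Armaou. Global stabilization of the Kuramoto--Sivashinsky equation via distributed output feedback control. \emph{Systems Control Lett.} 39 (2000), 283--294.
\bibitem{DDT} G.~Da Prato, A.~Debussche and R.~Temam. Stochastic Burgers' equation. \emph{NoDEA} 1 (1994), 389--402.
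\bibitem{EM} M.~S. Edalatzadeh and K.~A. Morris. Optimal controller and actuator design for nonlinear parabolic systems. arXiv:1910.03124.
\bibitem{FB} E.~Fridman and A.~Blighovsky. Robust sampled-data control of a class of semilinear parabolic systems. \emph{Automatica} 48 (2012), 826--836.
\bibitem{GA} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Int. J. Robust Nonlinear Control} 4 (1994), 421--448.
\bibitem{GPP} S.~N. Gomes, D.~T. Papageorgiou and G.~A. Pavliotis. Stabilizing non-trivial solutions of the generalized Kuramoto--Sivashinsky equation using feedback and optimal control. \emph{IMA J. Appl. Math.} 82 (2017), 158--194. Statements and numbering are quoted from arXiv:1505.06086.
\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.
\bibitem{IS} T.~Iwasaki and R.~E. Skelton. All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas. \emph{Automatica} 30 (1994), 1307--1317.
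\bibitem{KNS} I.~G. Kevrekidis, B.~Nicolaenko and J.~C. Scovel. Back in the saddle again: a computer assisted study of the Kuramoto--Sivashinsky equation. \emph{SIAM J. Appl. Math.} 50 (1990), 760--790.
\bibitem{KRW} K.~Kunisch, S.~S. Rodrigues and D.~Walter. Stabilizability for nonautonomous linear parabolic equations with actuators as distributions. arXiv:2308.08932.
\bibitem{LT} E.~Lunasin and E.~S. Titi. Finite determining parameters feedback control for distributed nonlinear dissipative systems -- a computational study. \emph{Evol. Equ. Control Theory} 6 (2017), 535--557.
\bibitem{RS} S.~S. Rodrigues and D.~A. Seifu. Feedback semiglobal stabilization to trajectories for the Kuramoto--Sivashinsky equation. arXiv:2205.13967.
\bibitem{SF} A.~Selivanov and E.~Fridman. Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality. arXiv:2501.16041.
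\bibitem{TG} R.~J. Tomlin and S.~N. Gomes. Point-actuated feedback control of multidimensional interfaces. arXiv:1901.09223.
\bibitem{TP} D.~Tseluiko and D.~T. Papageorgiou. Wave evolution on electrified falling films. \emph{J. Fluid Mech.} 556 (2006), 361--386.
\end{thebibliography}

\end{document}
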